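# The Matrix-Free Complexity of the Projected Steihaug–Toint Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many products with the constraint Jacobian are needed to recover the Steihaug–Toint step for the tangential subproblem of a trust-region SQP method. We assume that the reduced Hessian is positive definite and that the gradient is already projected. Let $\kappa\ge10^4$ bound the ratio of the Hessian norm to the smallest reduced eigenvalue, let $\gamma\ge2$ bound the condition number of the Jacobian, and let $\epsilon\le10^{-2}$ be the relative accuracy in the energy norm. The worst-case, dimension-independent number of products is of order $\gamma\kappa\log^2(1/\epsilon)$. The lower bound holds for adaptive and randomized algorithms, with Hessian products not charged. In contrast, $O(\gamma\sqrt\kappa\log^2(\kappa/\epsilon))$ products suffice for the global minimizer of the same subproblem. We also show that, as $\epsilon\to0$, applying a fixed polynomial of degree $k$ in the reduced Hessian costs as much as $k$ separate Chebyshev projections, including the leading constant.

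**Key words.** sequential quadratic programming, trust region, matrix free, inexact projections, conjugate gradient method, oracle complexity, Loewner matrix

**AMS subject classifications.** 90C55, 90C60, 65F10, 65K05

## 1. Introduction.

Composite-step trust-region sequential quadratic programming (SQP) methods minimize a quadratic model over the null space of the constraint Jacobian, inside a ball. The usual solver is the Steihaug–Toint conjugate gradient (STCG) method [19, 20], with one null-space projection per iteration [6]. Its step serves as an inexpensive substitute for the global minimizer. If the Jacobian is available only through products, every projection requires an inner iteration.

Heinkenschloss and Ridzal [10] designed an STCG method for this setting. It agrees with the classical method when the projections are exact. It achieves Cauchy decrease for an inexact model at any inner accuracy. Under a condition monitored during the run, it acts as if the projection had been replaced by a nearby linear operator [10, Theorems 4.11 and B.1].

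These results suggest a question: *how many inner iterations does it take to obtain the step that the exact method would have returned?* All inner systems share one matrix, so one might expect large savings from relaxed tolerances, recycled subspaces, or later correction of earlier errors.

In this paper we answer the question up to a constant factor, for all algorithms that access the problem through products. Under the assumptions in the abstract, the number of Jacobian products is of order $\gamma\kappa\log^2(1/\epsilon)$. The square root in the conjugate gradient (CG) iteration count is therefore lost, already at one percent accuracy in the energy norm. The global minimizer keeps the square root. For fixed accuracy and large $\kappa$, the substitute is thus more expensive in the worst case than the minimizer itself.

The reason is that the minimizer is a rational function of degree one of the reduced Hessian, applied to the gradient, while the STCG step involves a polynomial of high degree. We bound the cost of a function from below by determinants of its Loewner matrices, which detect this difference.

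The closest complexity result is due to Salim, Condat, Kovalev, and Richtárik [15], who build on [16]. For objectives that are strongly convex on the whole space, and without a trust region, they show that linear-span methods need on the order of $\gamma\sqrt\kappa\log(1/\epsilon)$ Jacobian products to find the minimizer. In units of $\gamma$, our count is the square of theirs. Their lower bound tracks how far information can travel. Randomized lower bounds for a single matrix [3, 4] rest on polynomial degree. Our proof counts how many independent signals must pass through the constraints, and at what accuracy. The use of rank is in the spirit of Nisan [13], and the connection between Loewner matrices and rational degree is classical [1].

Sufficient inner tolerances for the convergence of outer Krylov methods are given in, e.g., [5, 12, 18]. The sensitivity of CG iterates to small perturbations is well known [2, 9] and has also been studied for STCG [14]. Sensitivity alone does not exclude sharing work among inner solves. We are not aware of an earlier lower bound that does.

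Section 2 defines the model and states the results. Section 3 develops the determinant bound, and section 4 applies it to the STCG step. Section 5 gives the algorithms. Appendix A contains the reduction from general to linear-span algorithms.

## 2. The tangential subproblem and matrix-free algorithms.

All spaces are Euclidean and finite dimensional. Let $H$ be self-adjoint and let $W$ be the orthogonal projection onto $\operatorname{Null}(A)$. We consider

$$
\min\ \tfrac12\langle Ht,t\rangle+\langle g,t\rangle\quad\text{s.t.}\quad At=0,\quad \|t\|\le\Delta. \tag{2.1}
$$

This is [10, (2.4)], with an exact quasi-normal step absorbed into $g$ and $\Delta$. The class $\mathcal P(\kappa,\gamma)$ consists of the problems, of any dimension, that satisfy the following assumptions.

- (A1) $\|H\|\le\kappa$, and $\langle Ht,t\rangle\ge\|t\|^2$ for $t\in\operatorname{Null}(A)$.
- (A2) The eigenvalues of $AA^*$ lie in $[1,\gamma^2]$.
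- (A3) $g\ne0$ and $Ag=0$.

We define

$$
b=-g,\qquad H_W=WHW+\kappa(I-W),\qquad u=H_W^{-1}b,\qquad \|v\|_E^2=\langle H_Wv,v\rangle .
$$

The projected CG iterates $t_0=0,t_1,\dots$ are the CG iterates for $H_Wu=b$. Let $t(\tau)$ be their piecewise linear interpolant, with $t(j)=t_j$. The *Steihaug–Toint step* $t^{ST}$ is the first point of this path with norm $\Delta$, or $u$ if there is none. It is the output of [10, Algorithm 4.4] with zero residual tolerance and no iteration limit. The global minimizer of (2.1) is denoted by $t^\star$.

We use the following standard facts [11, 19]. We have $u-t_j=R_j(H_W)u$, where the residual polynomial $R_j$ minimizes $\|R(H_W)u\|_E$ subject to $\deg R\le j$ and $R(0)=1$. The zeros of successive residual polynomials interlace and lie in the convex hull of the spectrum. The energy error decreases along the path, and

$$
\|t(\tau')-t(\tau)\|^2\le\|t(\tau')\|^2-\|t(\tau)\|^2\qquad(\tau\le\tau'). \tag{2.2}
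$$

**Definition 2.1.** A *matrix-free algorithm of cost $N$* receives $g$, $\Delta$, $\kappa$, $\gamma$, and $\epsilon$. It applies $H$, $A$, and $A^*$ to adaptively chosen vectors. It may use randomization and arbitrary exact computations on the answers. It makes at most $N$ products with $A$ and at most $N$ with $A^*$. Products with $H$ are not charged, but their number must have some bound on the class, independent of the dimension. On every problem in the class, the algorithm must meet its accuracy requirement with probability at least $1/2$.

**Theorem 2.2.** *There are absolute constants $c_1,c_2>0$ with the following property. For $\kappa\ge10^4$, $\gamma\ge2$, and $0<\epsilon\le10^{-2}$, the least cost $N$ of computing a vector $v$ with*

$$
\|v-t^{ST}\|_E\le\epsilon\|t^{ST}\|_E \tag{2.3}
$$

*on $\mathcal P(\kappa,\gamma)$ satisfies*

$$
c_1\gamma\kappa\log^2(1/\epsilon)\le N\le c_2\gamma\kappa\log^2(1/\epsilon).
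$$

*The upper bound is attained by a deterministic algorithm. The lower bound holds even if $I\preceq H\preceq\kappa I$.*

**Theorem 2.3.** *For the same parameters, a deterministic algorithm of cost $O(\gamma\sqrt\kappa\log^2(\kappa/\epsilon))$ computes $v$ with $\|v-t^\star\|_E\le\epsilon\|t^\star\|_E$ on $\mathcal P(\kappa,\gamma)$.*

Throughout the paper we set

$$
\rho=\frac{\gamma-1}{\gamma+1}\in[1/3,1).
$$

Take the Chebyshev polynomial of degree $n$ for $[1,\gamma^2]$, normalized to equal one at zero, and evaluate it at $A^*A$. The resulting self-adjoint operator $\widehat W$ can be applied at cost $n$ and satisfies

$$
\|\widehat W\|\le1,\qquad\|\widehat W-W\|\le2\rho^n. \tag{2.4}
$$

The next result shows that, at high accuracy, one cannot save even a fixed percentage by sharing work among such projections.

**Theorem 2.4.** *Fix $\kappa\ge3$, $\gamma\ge2$, and a real analytic function $f$ on $[1,\kappa]$. Let $N_f(\epsilon)$ be the least cost of computing $v$ with*

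$$
\|v-f(H_W)b\|\le\epsilon\|b\| \tag{2.5}
$$

*on $\mathcal P(\kappa,\gamma)$. If $f$ is a polynomial of degree $k\ge1$, then*

$$
\lim_{\epsilon\to0}\frac{N_f(\epsilon)\log(1/\rho)}{\log(1/\epsilon)}=k .
$$

*If $f$ is not rational, the limit is infinite.*

*Remark 2.5.* i. Definition 2.1 covers [10, Algorithm 4.5] with unpreconditioned Krylov inner solvers, under any tolerance rule or recycling strategy. It does not cover preconditioners built from the entries of $A$.

ii. We have $\|v\|\le\|v\|_E\le\sqrt\kappa\|v\|$. Hence Theorem 2.2 also holds with the Euclidean norm in (2.3), provided that $\epsilon\le1/\kappa$.

## 3. Lower bounds for functions of the reduced Hessian.

### 3.1. Vectors generated by few Jacobian products.

We call $v$ *$N$-generated* if there are real polynomials $p,p_a,p_{aa'}$ such that

$$
v=p(H)b+\sum_{a=1}^Np_a(H)A^*As_a,\qquad
s_a=p_{a0}(H)b+\sum_{1\le a'<a}p_{aa'}(H)A^*As_{a'} . \tag{3.1}
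$$

The degrees are unrestricted, and the coefficients may depend on the problem.

**Lemma 3.1.** *Suppose that an algorithm of cost $N$ achieves (2.3), or (2.5), on $\mathcal P(\kappa,\gamma)$. Then every problem in the class has an $N$-generated vector that satisfies the same inequality with $2\epsilon$ in place of $\epsilon$. The same holds for the subclass with $I\preceq H\preceq\kappa I$.*

The proof is given in Appendix A.

### 3.2. A determinant inequality.

The next lemma limits how well a nilpotent recursion with $N$ states can cancel $r$ independent geometric sequences.

**Lemma 3.2.** *Let $Z\in\mathbb R^{N\times N}$ be nilpotent, and let $F\in\mathbb R^{r\times N}$, $B\in\mathbb R^{N\times r}$, and $Y\in\mathbb R^{r\times r}$. Then*

$$
\bigl(\rho^N|\det Y|\bigr)^{2/r}\le\frac{1-\rho^2}{r}\sum_{j=0}^\infty\|FZ^jB+\rho^jY\|_F^2 .
$$

*Proof.* Define

$$
\Phi(\zeta)=Y+(1-\rho\zeta)F(I-\zeta Z)^{-1}B .
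$$

For $|\zeta|=1$ this equals $(1-\rho\zeta)\sum_j(FZ^jB+\rho^jY)\zeta^j$. Since $\det(I-\zeta Z)=1$,

$$
\det\Phi(\zeta)=\det\begin{pmatrix}I-\zeta Z&-B\\(1-\rho\zeta)F&Y\end{pmatrix}.
$$

Only the first $N$ columns depend on $\zeta$, and they do so affinely. Thus $G(\zeta)=\zeta^N\det\Phi(1/\zeta)$ is a real polynomial. It satisfies $G(\rho)=\rho^N\det Y$, and $|G|=|\det\Phi|$ on the unit circle.

The function $|G|^{2/r}$ is subharmonic, and $|\det\Phi|^{2/r}\le\|\Phi\|_F^2/r$. The Poisson inequality gives

$$
|G(\rho)|^{2/r}\le\frac1{2\pi r}\int_0^{2\pi}\|\Phi(e^{i\theta})\|_F^2\,\frac{1-\rho^2}{|1-\rho e^{i\theta}|^2}\,d\theta .
$$

Parseval's identity completes the proof. ∎

### 3.3. Constraints for prescribed spectral data.

The CG polynomials depend only on the reduced eigenvalues and on the corresponding coefficients of $b$. We now realize such data by a problem to which Lemma 3.2 applies.

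Let $\kappa\ge3$, let $\lambda_0,\dots,\lambda_m\in[1,\kappa]$ be distinct, and let $b_0,\dots,b_m$ be nonzero reals. Suppose that $3r$ of the nodes, denoted by $x_1,\dots,x_{2r}$ and $y_1,\dots,y_r$, satisfy

$$
x_i,y_l\in[2\kappa/3,\kappa],\qquad x_i-y_l\ge d>0\quad\text{for all }i,l. \tag{3.2}
$$

Write $\beta_l$ for the coefficient $b_j$ that belongs to $y_l$.

**Proposition 3.3.** *For every $N$ there is a triple $(H,A,b)$ that satisfies (A1)–(A3) and $I\preceq H\preceq\kappa I$, and has the following properties.*

(a) *We have $b=\sum_jb_j\phi_j$, where the $\phi_j$ are orthonormal and $H_W\phi_j=\lambda_j\phi_j$. There is an $H_W$-invariant subspace $\mathcal X_1$ on which $H_W\succeq(\kappa/3)I$, and for which (b) holds.*

(b) *Let $f$ be any function and let $v$ be as in (3.1). If $\lambda_j$ is one of the $x_i$, then the coefficient of $v-f(H_W)b$ along $\phi_j$ is $(p(\lambda_j)-f(\lambda_j))b_j$. If $\varepsilon_1$ is the Euclidean norm of the $\mathcal X_1$-component of this error, then every $r\times r$ submatrix $L$ of*

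$$
\left[\frac{p(x_i)-f(y_l)}{x_i-y_l}\right]_{i\le2r,\ l\le r} \tag{3.3}
$$

*satisfies*

$$
|\det L|\prod_{l=1}^r|\beta_l|\le\rho^{-N}\left(\frac{9\varepsilon_1}{d}\right)^r. \tag{3.4}
$$

*Proof.* The problem is a direct sum. Each node $\lambda_j$ other than the $y_l$ receives one unconstrained coordinate $\phi_j$, on which $H=\lambda_j$. The statement on coefficients in (b) then follows from (3.1). Each $y_l$ receives a block that we call a chain, and $\mathcal X_1$ is the sum of the chains.

i. *The constraints on a chain.* Choose an integer $J>2N$ with $\rho^{2(J-2N)}\le1/2$. Set

$$
X=\operatorname{diag}(x_1,\dots,x_{2r}),\qquad e=(1,\dots,1)^T/\sqrt{2r}.
$$

A vector $s$ in a chain has entries $s(j)\in\mathbb R$ for $-J\le j\le0$ and $s(j)\in\mathbb R^{2r}$ for $1\le j\le J$. Put $\bar s(j)=s(j)$ for $j\le0$ and $\bar s(j)=\langle e,s(j)\rangle$ for $j\ge1$. The components of $(1-\rho)As$ are

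$$
\bar s(j)-\rho\bar s(j-1),\qquad \bar s(-j)-\rho\bar s(-j+1),\qquad j=1,\dots,J .
$$

The matrix $(1-\rho)^2AA^*$ has diagonal $1+\rho^2$ and absolute off-diagonal row sums at most $2\rho$. Gershgorin's theorem gives (A2).

The null space consists of the vectors for which $\bar s$ is a multiple of $(\rho^{|j|})_j$. For $M=(1-\rho)^2A^*A$, each entry $(Ms)(j)$ with $j\ge1$ is a multiple of $e$, and

$$
(Ms)(j)=\bigl[(1+\rho^2)\bar s(j)-\rho\bar s(j-1)-\rho\bar s(j+1)\bigr]e,\qquad1\le j<J. \tag{3.5}
$$

ii. *The Hessian on chain $l$.* Define

$$
\Gamma_l=\langle e,(X-y_lI)^{-1}e\rangle,\qquad w_l=\frac{(X-y_lI)^{-1}e}{\Gamma_l},\qquad
h_l=y_l-\frac1{\Gamma_l}\,\frac{\sum_{j=1}^J\rho^{2j}}{\sum_{j=0}^J\rho^{2j}} .
$$

Let $H$ act as $h_l$ on the entries $j\le0$ and as $X$ on the entries $j\ge1$. Since $0<1/\Gamma_l\le\kappa-y_l\le\kappa/3$, the spectrum of $H$ on the chain lies in $[\kappa/3,\kappa]$. So does that of $H_W$.

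Let $\varphi_l(j)=\rho^{|j|}$ for $j\le0$ and $\varphi_l(j)=\rho^jw_l$ for $j\ge1$. Then $A\varphi_l=0$. If $\bar s(j)=\rho^{|j|}$ for all $j$, then

$$
\langle(H-y_lI)\varphi_l,s\rangle=(h_l-y_l)\sum_{j=0}^J\rho^{2j}+\frac1{\Gamma_l}\sum_{j=1}^J\rho^{2j}=0 .
$$

This inner product also vanishes if $\bar s=0$. Hence $H_W\varphi_l=y_l\varphi_l$. We take $\varphi_l/\|\varphi_l\|$ as the eigenvector for $y_l$, which proves (a). Since $1\le\|w_l\|\le1/(d\Gamma_l)$,

$$
\|\varphi_l\|^2\le\frac{2}{(1-\rho^2)d^2\Gamma_l^2}. \tag{3.6}
$$

iii. *A recursion common to all chains.* After rescaling the polynomials, we may replace $A^*A$ by $M$ in (3.1). On chain $l$, define $\xi_j\in\mathbb R^N$ for $j\ge1$ by $(Ms_a)(j)=(\xi_j)_a\,e$. Let $K$ be the strictly lower triangular matrix with

$$
K_{aa'}=\langle e,p_{aa'}(X)e\rangle,\qquad a'<a .
$$

By (3.1), the vector $(\bar s_a(j))_a$ is the sum of $K\xi_j$ and $\rho^j$ times a vector independent of $j$. The bracket in (3.5) annihilates the sequence $\rho^j$. Therefore

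$$
\xi_j=K\bigl[(1+\rho^2)\xi_j-\rho\xi_{j-1}-\rho\xi_{j+1}\bigr],\qquad2\le j<J. \tag{3.7}
$$

There is a strictly lower triangular matrix $Z$ with

$$
Z=K\bigl[(1+\rho^2)Z-\rho I-\rho Z^2\bigr],
$$

because this equation determines each row of $Z$ from the preceding rows. The sequence $\xi_j-Z^{j-1}\xi_1$ solves (3.7) and vanishes at $j=1$. By induction on $a$, its $a$th component vanishes for $j\le J-a$. Thus $\xi_j=Z^{j-1}\xi_1$ for $1\le j\le J-N$.

The matrices $K$, $Z$, and $F=[p_1(X)e,\dots,p_N(X)e]$ do not depend on $l$. Let the $l$th column of $B$ be the vector $\xi_1$ of chain $l$. For $1\le j\le J-N$, entry $j$ of the error $v-f(H_W)b$ on chain $l$ is then the $l$th column of

$$
FZ^{j-1}B+\rho^{j-1}Y,\qquad
Y_{il}=\frac{\rho\beta_l}{\sqrt{2r}\,\Gamma_l\|\varphi_l\|}\cdot\frac{p(x_i)-f(y_l)}{x_i-y_l}. \tag{3.8}
$$

iv. *The determinant.* For $j>N$ the matrix in (3.8) equals $\rho^{j-1}Y$. By the choice of $J$, the sum of its squared norms over $j>J-N$ is at most the sum over $N<j\le J-N$. Consequently,

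$$
\sum_{j\ge0}\|FZ^jB+\rho^jY\|_F^2\le2\varepsilon_1^2 .
$$

By (3.6), the first factor of $Y_{il}$ has modulus at least $\rho|\beta_l|d\sqrt{1-\rho^2}/(2\sqrt r)$. Lemma 3.2, applied to the selected rows of $F$ and $Y$, yields

$$
|\det L|\prod_l|\beta_l|\le\rho^{-N}\left(\frac{2\sqrt2\,\varepsilon_1}{\rho d}\right)^r .
$$

Since $\rho\ge1/3$, this proves (3.4). ∎

### 3.4. Proof of Theorem 2.4.

Suppose that, for some nodes satisfying (3.2), the Loewner matrix

$$
\left[\frac{f(x_i)-f(y_l)}{x_i-y_l}\right]_{i,l\le r}
$$

is nonsingular. Apply Proposition 3.3 to these $3r$ nodes, with all $b_j=1$ and $N=N_f(\epsilon)$. Lemma 3.1 gives $p(x_i)=f(x_i)+O(\epsilon)$ and $\varepsilon_1=O(\epsilon)$, with constants independent of $N$. For small $\epsilon$, the left side of (3.4) is therefore bounded away from zero, and

$$
N_f(\epsilon)\log(1/\rho)\ge r\log(1/\epsilon)-O(1).
$$

i. If $f$ is a polynomial of degree $k$, we can take $r=k$. The Loewner matrix is the product of two Vandermonde matrices and an antitriangular matrix whose antidiagonal entries equal the leading coefficient of $f$. For the upper bound, evaluate $f(\widehat WH)b$ by Horner's rule. The cost is $kn$, and the error is $O(\rho^n)\|b\|$ by (2.4) and (A3).

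ii. If $f$ is not rational, we can take any $r$. Choose distinct $y_l\in(2\kappa/3,3\kappa/4)$. The functions $x\mapsto(f(x)-f(y_l))/(x-y_l)$ are linearly independent on $(4\kappa/5,\kappa)$. Otherwise $f$ would be rational there, and hence everywhere by analyticity. Suitable nodes $x_i$ therefore exist. ∎

## 4. The lower bound for the Steihaug–Toint step.

We seek spectral data for which a CG polynomial is exponentially large at the $x_i$ and moderate at the $y_l$. The components at the $x_i$ must also carry enough energy that an algorithm cannot ignore them.

### 4.1. Spectral data.

Under the assumptions of Theorem 2.2, set

$$
r=\left\lfloor\frac{\sqrt\kappa}{95}\log\frac1{20\epsilon}\right\rfloor\ge1,\qquad m=30r,\qquad\sigma=\frac m{\sqrt{\kappa-1}},\qquad\lambda_j=1+\frac{j^2}{\sigma^2}
$$

for $j=0,\dots,m$. Then $\lambda_m=\kappa$, and

$$
r\ge\frac{\sqrt\kappa\log(1/\epsilon)}{570},\qquad\pi\sigma\le\min\Bigl\{r,\ \log\frac1{20\epsilon}\Bigr\}. \tag{4.1}
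$$

Let the $x_i$ be the $2r$ largest nodes, and denote their index set by $\mathcal I$. Let the $y_l$ be the next $r$ nodes. All $3r$ indices exceed $0.9m$. These nodes therefore exceed $0.8\kappa$, and their consecutive distances lie in $[d,10d/9]$, where $d=1.8(\kappa-1)/m$. In particular, (3.2) holds.

Let $\ell_j=\prod_{i\ne j}\lambda_i/(\lambda_i-\lambda_j)$ be the value at zero of the $j$th Lagrange polynomial, and put $\Lambda=\sum_j|\ell_j|$. Direct calculation gives

$$
\ell_0=\prod_{i=1}^m\Bigl(1+\frac{\sigma^2}{i^2}\Bigr)\le\frac{\sinh\pi\sigma}{\pi\sigma},\qquad
|\ell_j|=\ell_0\,\frac{2\sigma^2}{\sigma^2+j^2}\,\frac{(m!)^2}{(m-j)!\,(m+j)!}\quad(j\ge1).
$$

The factorial quotient is at most $(m/(m+j))^j$, which is at most $e^{-m/2}$ for $j\ge0.9m$. Also, $1+\sum_{j\ge1}2\sigma^2/(\sigma^2+j^2)=\pi\sigma\coth\pi\sigma$. With (4.1) we obtain

$$
1\le\Lambda\le\cosh\pi\sigma\le\frac1{20\epsilon},\qquad|\ell_j|\le e^{-14r}\quad(j\in\mathcal I). \tag{4.2}
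$$

We choose $b_j=\sqrt{\lambda_j\omega_j}$, where

$$
\omega_j=\frac{2r\ell_j^2}{\Lambda}\quad(j\in\mathcal I),\qquad\omega_j=|\ell_j|+\frac\Lambda m\quad(j\notin\mathcal I).
$$

It follows that

$$
\|u\|_E^2=\sum_j\omega_j\le3\Lambda,\qquad|\beta_l|\ge\frac17\sqrt{\frac{\kappa\Lambda}r}. \tag{4.3}
$$

There are $m+1$ nodes, so $t_m$ is the next-to-last CG iterate. We set $\Delta=\|t_m\|$. Then

$$
t^{ST}=t_m=f(H_W)b,\qquad f(z)=\frac{1-R_m(z)}z .
$$

The following description of $R_m$ is classical; cf. [8]. Its values minimize $\sum_j\omega_jR(\lambda_j)^2$ subject to the single constraint $\sum_j\ell_jR(\lambda_j)=1$. Hence

$$
R_m(\lambda_j)=\frac{\ell_j}{\omega_jS},\qquad S=\sum_j\frac{\ell_j^2}{\omega_j}\in[\Lambda,2\Lambda].
$$

Thus $|R_m(y_l)|\le1$, and

$$
|f(y_l)|\le\frac3\kappa,\qquad\quad|R_m(\lambda_j)|\ge\frac{e^{14r}}{4r},\quad\omega_jR_m(\lambda_j)^2\ge\frac1{8r\Lambda}\quad(j\in\mathcal I). \tag{4.4}
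$$

### 4.2. Proof of the lower bound in Theorem 2.2.

Suppose that an algorithm of cost $N$ achieves (2.3). Realize the data of section 4.1 by Proposition 3.3. Since $\|t_m\|_E\le\|u\|_E$, Lemma 3.1, (4.2), and (4.3) give an $N$-generated vector $v$ with

$$
\|v-t^{ST}\|_E^2\le12\epsilon^2\Lambda<\frac1{32\Lambda}. \tag{4.5}
$$

By Proposition 3.3(a), $\varepsilon_1\le6\epsilon\sqrt{\Lambda/\kappa}$.

i. *The polynomial $p$ is large at half of the $x_i$.* The index $j\in\mathcal I$ contributes $\omega_j\lambda_j^2(p(\lambda_j)-f(\lambda_j))^2$ to the left side of (4.5). If

$$
\lambda_j|p(\lambda_j)-f(\lambda_j)|>\tfrac12|R_m(\lambda_j)|,
$$

this contribution exceeds $1/(32r\Lambda)$ by (4.4). This happens for fewer than $r$ indices. We select $r$ of the remaining nodes $x_i$. At each of them,

$$
|p(x_i)|\ge\frac{\frac12|R_m(x_i)|-1}{\kappa}\ge\frac{e^{14r}}{16r\kappa}. \tag{4.6}
$$

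ii. *The corresponding submatrix of (3.3) has no small singular value.* On the selected rows let $P=[1/(x_i-y_l)]$. Then $\|P\|\le r/d$. The inverse of this Cauchy matrix has entries

$$
(P^{-1})_{li}=(x_i-y_l)\,\mathcal A_i(y_l)\,\mathcal B_l(x_i),
$$

where $\mathcal A_i$ and $\mathcal B_l$ are the Lagrange polynomials of the two node sets [17]. Distances between the nodes lie in $[d,4rd]$. Each of the two Lagrange factors is therefore bounded in modulus by

$$
\frac{(4r)^{r-1}}{\min_a a!\,(r-1-a)!}\le\frac{(8r)^{r-1}}{(r-1)!}\le(8e)^{r-1}.
$$

This gives $\|P^{-1}\|\le4r^2d(8e)^{2r-2}\le de^{7r}/r$. We have $L=\operatorname{diag}(p(x_i))P-P\operatorname{diag}(f(y_l))$, so (4.4) and (4.6) imply

$$
\sigma_{\min}(L)\ge\frac rd\left(\frac{e^{7r}}{16r\kappa}-\frac3\kappa\right)\ge\frac{e^{7r}}{20d\kappa}.
$$

iii. *The count.* Inserting these estimates and (4.3) into (3.4), we find

$$
\rho^{-N/r}\ge\frac{e^{7r}}{20d\kappa}\cdot\frac{\sqrt{\kappa\Lambda/r}}7\cdot\frac d{54\epsilon\sqrt{\Lambda/\kappa}}=\frac{e^{7r}}{7560\,\epsilon\sqrt r}\ge e^{2r}.
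$$

Since $\log(1/\rho)\le2/(\gamma-1)$, we conclude that $N\ge(\gamma-1)r^2$. The claim follows from (4.1). ∎

*Remark 4.1.* A small positive residual tolerance does not change the result. For $j\le m$, the residual norm is at least $\|u-t_m\|_E=S^{-1/2}$, while $\|b\|^2\le3\kappa\Lambda$. By (4.2), a relative residual tolerance of at most $\epsilon/\sqrt\kappa$ is not met before the boundary is reached.

## 5. Algorithms with inexact null-space projections.

We scale the problem so that $\|b\|=1$, and we write $C$ for absolute constants. Both algorithms use the operator

$$
\widehat H=\kappa I-\widehat W(\kappa I-H)\widehat W .
$$

Given $\delta\le1/2$, (2.4) allows us to achieve $\|\widehat H-H_W\|\le\delta$ at a cost of $O(\gamma\log(\kappa/\delta))$ per application. The spectra of both operators then lie in $[1/2,\kappa]$. We set $\psi(t)=\frac12\langle H_Wt,t\rangle-\langle b,t\rangle$, and we mark with a hat the quantities obtained by replacing $H_W$ with $\widehat H$.

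### 5.1. Growth of the residual polynomials.

**Lemma 5.1.** *Let $0<\eta<1$ and $\nu=\log(3/\eta)$. Apply CG to a self-adjoint operator with spectrum in $[1/2,\kappa]$. If the relative energy error at step $j$ is at least $\eta$, then $j\le\nu\sqrt{8\kappa}$ and*

$$
|R_{j+1}(z)|\le(1+2|z|)\exp\bigl(\pi\nu\sqrt{8|z|}\bigr),\qquad z\in\mathbb C .
$$

*Proof.* Let $\theta_1<\dots<\theta_j$ be the zeros of $R_j$. Fix $i$ and put $a=4\theta_i$. Factor $R_j=R^-R^+$ according to the zeros at most $a$ and those larger than $a$, with $R^\pm(0)=1$.

Let $Q$ be the multiple of the Chebyshev polynomial $T_i((z-\frac12-a)/a)$ with $Q(0)=1$. Set

$$
\vartheta=1/T_i\bigl(1+\tfrac1{2a}\bigr)\le2e^{-i/\sqrt{2a}} .
$$

On $[1/2,2a]$ we have $|Q|\le\vartheta$ and $|R^+|\le1$. For $z>2a$,

$$
|Q(z)|\le\vartheta(2z/a)^i\le\vartheta(4z/a-1)^i\le\vartheta|R^-(z)| .
$$

Thus $|QR^+|\le\vartheta\max\{1,|R_j|\}$ on the spectrum, and $\deg(QR^+)\le j$. The optimality of $R_j$ gives $\eta\le\sqrt2\,\vartheta$, and hence $\theta_i\ge i^2/(8\nu^2)$.

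The bound on $j$ follows from $\theta_j\le\kappa$. By interlacing,

$$
|R_{j+1}(z)|\le(1+2|z|)\prod_{i\ge1}\bigl(1+8\nu^2|z|/i^2\bigr).
$$

The product formula for $\sinh$ completes the proof. ∎

### 5.2. Computation of the Steihaug–Toint step.

**Algorithm 5.2.** STCG with a fixed polynomial projection.

0. If $\Delta\le1/\kappa$, return $\Delta b$.
1. Set $\eta=\epsilon/C_0$, $\nu=\log(3/\eta)$, and $\delta=\exp(-C_1\nu\sqrt\kappa)$, where $C_0,C_1$ are sufficiently large absolute constants.
2. Apply STCG to $\widehat H$, $b$, and $\Delta$ for at most $\lceil\nu\sqrt{8\kappa}\rceil+1$ iterations. Return the last point $v$.

*Proof of the upper bound in Theorem 2.2.* The cost is $O(\gamma\kappa\nu^2)$, as required. Step 0 is exact because $\|t_1\|\ge1/\kappa$. In the remaining case $\|t^{ST}\|_E\ge1/\kappa$.

i. *The iterates.* Let $k$ be the first index at which one of the two untruncated CG sequences has relative error below $\eta$ in its own energy norm. By Lemma 5.1, $k$ does not exceed the iteration limit.

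For $j\le k$ write $t_j=f_j(H_W)b$ and $\hat t_j=\hat f_j(\widehat H)b$. Lemma 5.1 bounds $f_j$ and $\hat f_j$ on $|z|=2\kappa$ by $e^{C\nu\sqrt\kappa}$. By Cauchy's formula and the resolvent identity, exchanging $H_W$ and $\widehat H$ in either polynomial changes its value by at most $e^{C\nu\sqrt\kappa}\delta$.

All iterates have norm at most two, and $\hat\psi(\hat t_j)\le\hat\psi(f_j(\widehat H)b)$. Hence

$$
\tfrac12\|\hat f_j(H_W)b-t_j\|_E^2=\psi(\hat f_j(H_W)b)-\psi(t_j)\le e^{C\nu\sqrt\kappa}\delta .
$$

It follows that $\|t(\tau)-\hat t(\tau)\|\le\delta_1:=e^{C\nu\sqrt\kappa}\sqrt\delta$ for $0\le\tau\le k$. Also, $\|u-\hat u\|\le2\delta\le\delta_1$. We choose $C_1$ so that $\sqrt{\delta_1}\le\eta/\kappa^2$.

ii. *The truncation.* Write $t^{ST}=t(\tau_1)$ and $v=\hat t(\tau_2)$, and set $a_i=\min\{\tau_i,k\}$.

If $a_1<a_2$, then $\|t(a_1)\|=\Delta\le2$ and $\|t(a_2)\|\le\Delta+\delta_1$. By (2.2), $\|t(a_2)-t(a_1)\|\le C\sqrt{\delta_1}$. The case $a_2<a_1$ is symmetric. In every case,

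$$
\|t(a_1)-\hat t(a_2)\|_E\le C\sqrt{\kappa\delta_1}\le C\eta\|t^{ST}\|_E . \tag{5.1}
$$

If $\tau_1,\tau_2\le k$, this bounds the error of $v$.

Otherwise one of the $a_i$ equals $k$. The two energy norms differ by a factor of at most two. The definition of $k$, part i, and (5.1) therefore show that $t(a_1)$ and $\hat t(a_2)$ are within energy distance $C\eta\|u\|_E$ of $u$ and $\hat u$, respectively. The same holds for the later points $t^{ST}$ and $v$, because the energy errors decrease along the paths.

For large $C_0$ we obtain $\|t^{ST}\|_E\ge\|u\|_E/2$, and (2.3) follows. ∎

### 5.3. Computation of the global minimizer.

*Proof of Theorem 2.3.* The vector $t^\star$ minimizes $\psi$ over the whole ball, since replacing $t$ by $Wt$ increases neither $\psi$ nor the norm. Adding the variational inequalities for $t^\star$ and $\hat t^\star$ gives $\|t^\star-\hat t^\star\|\le2\delta\|t^\star\|$. For $\delta=\epsilon/(4\sqrt\kappa)$, their relative energy distance is at most $\epsilon/2$.

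We minimize $\hat\psi$ over the intersection of the ball with the $j$th Krylov space of $(\widehat H,b)$. This is the Lanczos method of [7], and we recall its standard estimate.

Let $\mu\ge0$ be the multiplier with $(\widehat H+\mu I)\hat t^\star=b$, and let $\|\cdot\|_\mu$ be the norm induced by $\widehat H+\mu I$. For $\|t\|\le\Delta$,

$$
\hat\psi(t)-\hat\psi(\hat t^\star)=\tfrac12\|t-\hat t^\star\|_\mu^2+\tfrac\mu2\bigl(\|\hat t^\star\|^2-\|t\|^2\bigr), \tag{5.2}
$$

and the last term is nonnegative.

The $j$th CG iterate for the shifted system lies in the ball. Its relative error in $\|\cdot\|_\mu$ is at most $\vartheta=2e^{-2j/\sqrt{2\kappa}}$. If $\vartheta\le1$, the value of (5.2) at this iterate is at most $\frac32\vartheta\|\hat t^\star\|_\mu^2$.

The Krylov minimizer thus has relative error at most $\sqrt{3\vartheta}$ in $\|\cdot\|_\mu$, and at most $C\kappa\sqrt\vartheta$ in $\|\cdot\|_E$. Hence $j=O(\sqrt\kappa\log(\kappa/\epsilon))$ applications of $\widehat H$ suffice, each of cost $O(\gamma\log(\kappa/\epsilon))$. ∎

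## 6. Conclusion.

For the problem class and parameter range of Theorem 2.2, recovering the Steihaug–Toint step takes on the order of $\gamma\kappa\log^2(1/\epsilon)$ Jacobian products. At fixed accuracy this exceeds the cost of the global minimizer by a factor of order at least $\sqrt\kappa/\log^2\kappa$. No tolerance rule, recycling strategy, or randomization within Definition 2.1 removes the gap.

These are worst-case statements in exact arithmetic and large dimension, and the constants have not been optimized. They leave the convergence theory of [10] intact, since that theory asks for model decrease and not for agreement with the exact step. They show that asking for agreement would forfeit the square-root dependence on $\kappa$.

## Appendix A. Proof of the reduction to generated vectors.

Revealing a random rotation one direction at a time is a standard device for matrix-vector lower bounds; see, e.g., [3]. The version below preserves the number of products with $A^*$.

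*Proof of Lemma 3.1.* Fix a problem with $n_1$ variables and $n_2$ constraints, and let $t$ be its target vector. Let $Q$ bound the total number of queries, and set $D=6(Q+1)(n_1+n_2)$.

i. *A larger problem.* Let $H$ and $A$ act columnwise on $\mathbb R^{n_1\times D}$. Replace $b$ by $be_1^T$, where $e_1$ is the first unit vector of $\mathbb R^D$, and keep $\Delta$. The target becomes $te_1^T$.

Rotate the variable and constraint spaces by independent, uniformly distributed orthogonal maps $U$ and $V$. The resulting problem belongs to the same class, so the algorithm succeeds with probability at least $1/2$.

ii. *Revealing the rotations.* Draw in advance $Q+1$ independent standard Gaussian matrices in each of the two unrotated spaces. We maintain subspaces on which $U$ and $V$ have been revealed. Initially these are $\operatorname{span}\{be_1^T\}$ and $\{0\}$. Conditional on everything revealed, the rotations are uniform on the orthogonal complements.

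Suppose that a query has a component orthogonal to the image of the revealed subspace. The preimage of this component has a uniformly distributed direction in the complement. We generate that direction by projecting an unused Gaussian matrix onto the complement, and we add this matrix to the revealed subspace. We then add the unrotated answer to the appropriate subspace and reveal its image. The output is treated as a final query without an answer.

This procedure gives the correct joint distribution. In unrotated coordinates, every query and the output are linear combinations of $be_1^T$, earlier answers, and the Gaussian matrices.

iii. *Removing the Gaussian matrices.* Let $\Pi$ be the orthogonal projection in $\mathbb R^D$ onto the complement of the span of all their rows. By rotational invariance,

$$
\mathbb E\|e_1-\Pi e_1\|^2\le(Q+1)(n_1+n_2)/D=1/6 .
$$

Markov's inequality gives $\|\Pi e_1\|\ge1/2$ with probability at least $7/9$. Fix an outcome in which this holds and the algorithm succeeds.

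Put $\chi=\Pi e_1/\|\Pi e_1\|^2$. Right multiplication by $\chi$ commutes with $H$, $A$, and $A^*$. It annihilates the Gaussian matrices and maps $be_1^T$ and $te_1^T$ to $b$ and $t$. Its norm is at most two for both the Euclidean and the energy norm.

The image $v$ of the output therefore has error at most $2\epsilon$ in the required sense. It is obtained from $b$ by linear combinations, products with $H$ and $A$, and at most $N$ products with $A^*$. Every argument of $A^*$ has the form $As$, where $s$ is a linear combination of vectors obtained earlier. Hence $v$ has the form (3.1). ∎
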